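\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Near-ground states as the mixture varies]{Near-ground states of the spherical $p+s$ spin glass as the mixture varies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We fix the disorder of a spherical spin glass and change its mixture. For any two finite mixtures without external field, even or not, we find the limiting set of overlaps between their near-ground states. This set is $\{0\}$ unless one Hamiltonian is a dilation of the other. In the $p+s$ model with both terms present, every change of the mixing parameter is a dilation, and the answer follows the zero-temperature phase diagram. There is chaos between all distinct parameters if and only if the model is always 1-RSB. Each 2-RSB parameter is correlated with a 1-RSB partner. Near-ground states can be followed continuously exactly across the phase in which the continuous part of the Parisi measure reaches overlap one. The proof uses a recent free energy bound of H.-B.~Chen for vector spins.
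\end{abstract}

\maketitle

\section{Introduction and main results}

For $N\geq1$ and $q\geq0$, let $S_N(q)$ be the sphere of radius $\sqrt{qN}$ in $\mathbb R^N$. Write $S_N=S_N(1)$ and $R(x,y)=x\cdot y/N$. The pure $k$-spin Hamiltonians are
\[
X_k(x)=N^{-\frac{k-1}{2}}\sum_{1\leq i_1,\dots,i_k\leq N}Z_{i_1,\dots,i_k}\,x_{i_1}\cdots x_{i_k},\qquad k\geq2,
\]
with independent standard Gaussian coefficients. For integers $2\leq p<s$ and $\lambda\in(0,1)$, the spherical $p+s$ model is
\begin{equation}\label{eq:ps}
H_\lambda(\sigma)=\sqrt{\lambda}\,X_p(\sigma)+\sqrt{1-\lambda}\,X_s(\sigma),\qquad \sigma\in S_N.
\end{equation}
Auffinger and Zhou \cite{AZ} found its Parisi measure at zero temperature for every $\lambda$, confirming the phase diagram of Crisanti and Leuzzi \cite{CL1,CL2}. That diagram describes one value of $\lambda$ at a time. Formula \eqref{eq:ps}, however, builds all the models from the same two tensors. In this paper we ask how the near-maximizers of $H_\lambda$ move when $\lambda$ changes and the tensors do not.

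We answer the question for general mixtures. A \emph{mixture} is a nonzero real sequence $a=(a_k)_{k\geq2}$ with finitely many nonzero terms; in particular there is no external field. Set
\[
H_a=\sum_ka_kX_k,\qquad \xi_a(x)=\sum_ka_k^2x^k.
\]
By \cite{CS,JT}, the maximum energy satisfies
\begin{equation}\label{eq:parisi}
E_a:=\lim_{N\to\infty}\frac1N\max_{S_N}H_a=\min_\phi\ \frac12\int_0^1\Big(\xi_a''(x)\phi(x)+\frac1{\phi(x)}\Big)dx.
\end{equation}
Here $\phi(x)=\phi(1)+\int_x^1\gamma$, where $\phi(1)>0$ and $\gamma\geq0$ is nondecreasing, right-continuous and integrable on $[0,1)$. The minimizer is unique. We denote it by $\phi_a$, and the corresponding $\gamma$ by $\gamma_a$. The Parisi measure at zero temperature is $\gamma_a(x)dx+\phi_a(1)\delta_1$. Define
\[
g_a(x)=\int_x^1\Big(\xi_a'(t)-\int_0^t\frac{dy}{\phi_a(y)^2}\Big)dt,\qquad T_a=\{x\in[0,1]:g_a(x)=0\}.
\]
The \emph{contact set} $T_a$ contains $0$, $1$ and the support of $d\gamma_a$.

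The near-ground states of $H_a$ are the points of
\[
\cL_a(\eta)=\{\sigma\in S_N:H_a(\sigma)\geq N(E_a-\eta)\}.
\]
An event holds \emph{with overwhelming probability} if, for some $c>0$, its probability is at least $1-e^{-cN}$ for all large $N$.

\begin{definition}[Dilation]
A real number $\theta\neq0$ is a dilation from $a$ to $b$ if there is $\kappa>0$ such that $H_b(\theta x)=\kappa H_a(x)$ for all $x$, that is, $b_k\theta^k=\kappa a_k$ for all $k$.
\end{definition}

\begin{definition}[Chaotic and linked pairs]
Let
\[
U(a,b)=\{0\}\cup\{\theta q:\ \theta\text{ is a dilation from $a$ to $b$},\ q\in T_a,\ \theta^2q\in T_b\}.
\]
The pair $a,b$ is called chaotic if $U(a,b)=\{0\}$, and linked otherwise.
\end{definition}

Our first result justifies these names.

\begin{theorem}[Overlaps between two mixtures]\label{thm:main}
Let $a,b$ be mixtures and let $\delta>0$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, with overwhelming probability the set
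\[
\{R(\sigma,\tau):\sigma\in\cL_a(\eta),\ \tau\in\cL_b(\eta)\}
\]
is within Hausdorff distance $\delta$ of $U(a,b)$.
\end{theorem}

\begin{remark}
For a chaotic pair, the theorem implies that the exact maximizers are asymptotically orthogonal. For a linked pair, we do not determine which point of $U(a,b)$ the exact maximizers select.
\end{remark}

\begin{remark}
The dilations of a given mixture form a family with two parameters, $\theta$ and $\kappa$. When three or more degrees are present, almost every perturbation of the coefficients is therefore chaotic, whatever the Parisi measure is. The $p+s$ model is special, because any two of the Hamiltonians \eqref{eq:ps} are dilations of each other.
\end{remark}

We now return to \eqref{eq:ps}, and use $\lambda$ as an index in place of the mixture. We say that $\lambda$ is \emph{1-RSB} if $\gamma_\lambda$ is constant, and \emph{2-RSB} if $\gamma_\lambda$ is a step function with one jump in $(0,1)$. We say that $\lambda$ \emph{has a continuous part} if $\gamma_\lambda$ is strictly increasing on some interval. The last case covers the FRSB, 1-FRSB and 2-FRSB phases of \cite{AZ}, and the three cases are exhaustive.

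\begin{theorem}[Chaos in $\lambda$]\label{thm:classes}
Let $2\leq p<s$. Being linked is an equivalence relation on $(0,1)$, with the following properties.
\begin{enumerate}
\item[(i)] All pairs $\lambda\neq\lambda'$ are chaotic if and only if every $\lambda\in(0,1)$ is 1-RSB.
\item[(ii)] If $\lambda$ is 2-RSB and $\gamma_\lambda$ jumps at $q$, then
\[
\lambda^\dagger=\frac{\lambda q^p}{\lambda q^p+(1-\lambda)q^s}
\]
is 1-RSB, and $U(\lambda,\lambda^\dagger)\cap[0,1]=\{0,\sqrt q\}$.
\item[(iii)] A class contains at most two values that are 1-RSB or 2-RSB.
\item[(iv)] All the values that have a continuous part lie in one class.
\end{enumerate}
\end{theorem}

For $p>2$, the condition in (i) is the one that \cite[Theorem 2]{AZ} makes explicit in terms of $p$ and $s$.

Our next result says when a near-ground state can be carried along as $\lambda$ varies. Let $\Lambda$ be the set of $\lambda\in(0,1)$ for which $\gamma_\lambda$ is strictly increasing on $(x,1)$ for some $x<1$.

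\begin{theorem}[Following near-ground states]\label{thm:follow}
Let $2\leq p<s$ and $0<\lambda_0<\lambda_1<1$. The set $\Lambda$ is an interval, possibly empty.
\begin{enumerate}
\item[(i)] Suppose that $[\lambda_0,\lambda_1]\subset\overline\Lambda$. For every $\eta>0$, with overwhelming probability there is a continuous path $\lambda\mapsto\sigma_\lambda\in\cL_\lambda(\eta)$ on $[\lambda_0,\lambda_1]$ such that
\begin{equation}\label{eq:OU}
\bigg|R(\sigma_\lambda,\sigma_{\lambda'})-\Big(\frac{\lambda(1-\lambda')}{\lambda'(1-\lambda)}\Big)^{\frac1{2(s-p)}}\bigg|\leq\eta\qquad\text{for all }\lambda\leq\lambda'.
\end{equation}
\item[(ii)] Suppose that $[\lambda_0,\lambda_1]\not\subset\overline\Lambda$. There is $\eta>0$ such that, with overwhelming probability, no continuous path $\lambda\mapsto\sigma_\lambda\in\cL_\lambda(\eta)$ exists on $[\lambda_0,\lambda_1]$.
\end{enumerate}
\end{theorem}

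\begin{remark}
By \eqref{eq:Ups} below, the overlap in \eqref{eq:OU} is the largest that Theorem \ref{thm:main} allows. In the time variable $\log\frac\lambda{1-\lambda}$ it is the covariance of an Ornstein--Uhlenbeck process. Even in the most stable phase, near-ground states thus travel a distance of order $\sqrt{N|\lambda-\lambda'|}$.
\end{remark}

Theorem \ref{thm:main} also has a consequence at low temperature. Let $G_{a,\beta}$ be the probability measure on $S_N$ with density proportional to $e^{\beta H_a}$.

\begin{corollary}\label{cor:low}
Let $a,b$ be mixtures and let $\delta>0$. There is $\beta_0$ such that, for $\beta,\beta'\geq\beta_0$, the quantity
\[
\E\,(G_{a,\beta}\otimes G_{b,\beta'})\big\{(\sigma,\tau):\operatorname{dist}(R(\sigma,\tau),U(a,b))>\delta\big\}
\]
is exponentially small in $N$.
\end{corollary}

We end this section by comparing these results with earlier work. For a single even mixture, Auffinger and Chen \cite{AC} showed that every point of the support of $d\gamma_a$ is an overlap between near-ground states, and they excluded the other values in several classes of models. Huang and Sellke \cite{HS} obtained every point of $T_a$, with no parity assumption. Chen and Sen \cite{CS} proved chaos of the ground state of even models under a partial resampling of the disorder. In all of these problems the two Hamiltonians have the same Parisi measure.

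Two different Parisi measures appear in the problem of temperature chaos. Panchenko and Talagrand \cite{PT} proved an interpolation bound for coupled spherical systems and pointed out how hard it is to choose its parameters. Temperature chaos was proved for certain spherical mixtures by Chen and Panchenko \cite{CP2}, and for mixtures close to a pure model by Ben Arous, Subag and Zeitouni \cite{BSZ}. The latter work compares deep critical points on concentric spheres, and it is the closest precedent that we know for the exclusion of overlaps in Theorem \ref{thm:main}. See \cite{CP1,AL} for Ising spins, and \cite{SCKLZ} for a physics study of following states in temperature in the $p+s$ model. Our construction of overlaps is based on ideas of Subag. He showed that ancestors of states are near-ground states on inner spheres \cite{S1}, and he built paths of such points in full-RSB models \cite{S2}. For $p=2$, Theorem \ref{thm:follow}(i) is essentially his path, read in the variable $\lambda$.

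The main new step is a choice of parameters in the bound for two coupled systems that works for every pair of mixtures and every overlap. We give the second system an infinitesimal weight, in the spirit of Franz and Parisi \cite{FP}. We then choose a path of overlap matrices by solving a differential equation driven by both Parisi measures. Along this path the loss of energy is a sum of two nonnegative terms. If the first vanishes, the mixtures are dilations of each other. If the second also vanishes, the overlap comes from the contact sets. Odd degrees are covered because the bound of H.-B.~Chen \cite{Chen}, which builds on Mourrat's \cite{M}, does not require convexity.

\section{Concentric spheres and examples}\label{sec:examples}

In this section we make $U(\lambda,\lambda')$ explicit. Let
\[
H=X_p+X_s,\qquad r_\lambda=\Big(\frac{1-\lambda}\lambda\Big)^{\frac1{s-p}}.
\]
The map $\lambda\mapsto r_\lambda$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and
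\begin{equation}\label{eq:radius}
H(\sqrt{r_\lambda}\,\sigma)=r_\lambda^{p/2}\lambda^{-1/2}H_\lambda(\sigma).
\end{equation}
The whole family \eqref{eq:ps} is therefore one function restricted to concentric spheres. The dilations from $\lambda$ to $\lambda'$ are $\sqrt{r_\lambda/r_{\lambda'}}$ and, if $p$ and $s$ are both even, its negative. With $\Sigma(r_\lambda):=r_\lambda T_\lambda\subset[0,r_\lambda]$, we get
\begin{equation}\label{eq:Ups}
U(\lambda,\lambda')\cap[0,1]=\frac{\Sigma(r_\lambda)\cap\Sigma(r_{\lambda'})}{\sqrt{r_\lambda r_{\lambda'}}}.
\end{equation}
The set $U(\lambda,\lambda')$ is symmetric if $p$ and $s$ are both even, and it has no negative points otherwise.

The phases in the following examples, and the names of their boundaries, are taken from \cite[Theorems 1--4 and Examples 1--3]{AZ}.

\begin{example}
Let $p=2$ and $s=4$. For $\lambda\geq12/13$ the model is FRSB and $T_\lambda=[0,1]$. Hence, for $12/13\leq\lambda<\lambda'<1$,
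\[
U(\lambda,\lambda')=[-u,u],\qquad u=\Big(\frac{\lambda(1-\lambda')}{\lambda'(1-\lambda)}\Big)^{1/4},
\]
and near-ground states can be followed from $\lambda$ to $\lambda'$.
\end{example}

\begin{example}
The $4+18$ model is always 1-RSB, so all pairs $\lambda\neq\lambda'$ are chaotic. The $4+28$ model has only 1-RSB and 2-RSB phases. Each of its 2-RSB values $\lambda$ is linked to $\lambda^\dagger$ and to no third value. In neither model can near-ground states be followed over any interval.
\end{example}

\begin{example}
In the $4+38$ model, all the values in $(\lambda_{2\to2F},\lambda_{2\to1})$ are linked to each other. Near-ground states can be followed across the 1-FRSB phase $\overline\Lambda=[\lambda_{2\to1F},\lambda_{2\to1}]$. In the 2-FRSB phase they stay correlated, but they cannot be followed.
\end{example}

Section \ref{sec:main} proves Theorem \ref{thm:main}. Sections \ref{sec:bound}--\ref{sec:equality} exclude the overlaps outside $U(a,b)$, and Section \ref{sec:construct} constructs those inside it. Section \ref{sec:ps} proves Theorems \ref{thm:classes} and \ref{thm:follow}, and ends with the proof of Corollary \ref{cor:low}.

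\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We begin with two known results about a single mixture.

\begin{theorem}[{\cite[Theorem 2]{CS}}]\label{thm:criterion}
Let $\phi$ and $\gamma$ be as in \eqref{eq:parisi}, and define $g$ from $\phi$ in the way that $g_a$ is defined from $\phi_a$. Then $\phi=\phi_a$ if and only if $g'(1)=0$, $g\geq0$ on $[0,1]$, and the measure on $[0,1)$ with distribution function $\gamma$ is carried by $\{g=0\}$.
\end{theorem}

\begin{theorem}[{\cite[Corollary 1.7 and the sentence after it]{HS}}]\label{thm:HS}
Let $q\in T_a\cap[0,1)$, $n\geq1$ and $\delta>0$. With overwhelming probability, $\cL_a(\delta)$ contains $n$ points whose pairwise overlaps are within $\delta$ of $q$.
\end{theorem}

We also use the Borell--TIS inequality and the following standard fact (see \cite[Proposition 2.12]{HS}). On the ball of radius $\sqrt N$, the Lipschitz constant of $H_a$ is at most $C_0\sqrt N$, both in expectation and with overwhelming probability. The constant $C_0$ depends only on $a$.

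Note that $g_a\in C^2[0,1]$ and
\begin{equation}\label{eq:g2}
g_a''=\phi_a^{-2}-\xi_a''.
\end{equation}
We call $a$ \emph{quadratic} if $a_k=0$ for all $k\geq3$.

\begin{lemma}\label{lem:basic}
For every mixture $a$, the following hold.
\begin{enumerate}
\item[(i)] We have $0\in T_a$. On $T_a$ we have $g_a'=0$ and $g_a''\geq0$.
\item[(ii)] If $a$ is not quadratic, then $\gamma_a>0$ on $(0,1)$.
\item[(iii)] The function $\gamma_a$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index. Since $g\geq0$ and $g'(0)=g'(1)=0$, we have $g'=0$ and $g''\geq0$ on $T$. Let $q_0\in T$ be the smallest point of $\{1\}\cup\operatorname{supp}d\gamma$. If $q_0=0$, then (i) and (ii) follow. Otherwise, on $[0,q_0]$ the function $g'(t)=t\phi(0)^{-2}-\xi'(t)$ is concave and vanishes at both ends, so it is nonnegative. As $g(0)\geq0=g(q_0)$, it vanishes identically there. Then $g(0)=0$ and $a$ is quadratic. This proves (i) and (ii).

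If $\gamma$ were unbounded, $T$ would accumulate at $1$. By Rolle's theorem, $g''$ would vanish at points $x_n\uparrow1$, and hence at $1$. At these points $\phi=(\xi'')^{-1/2}$. The quotients $(\phi(x_n)-\phi(1))/(1-x_n)$ would then be bounded, although they converge to $\gamma(1-)$.
\end{proof}

\subsection{A bound for two coupled systems}\label{sec:bound}

Fix mixtures $a,b$, an overlap $u\in(0,1)$ and $\eps>0$. Let $\Omega_u=\{(\sigma,\tau)\in S_N^2:R(\sigma,\tau)=u\}$, with its rotation invariant probability measure $\mu_u$. Put $\mathcal H(\sigma,\tau)=H_a(\sigma)+\eps H_b(\tau)$ and
\[
M_\eps(u)=\limsup_{N\to\infty}\frac1N\E\max_{\Omega_u}\mathcal H,\qquad V(u)=\limsup_{\eps\downarrow0}\frac{M_\eps(u)-E_a}\eps.
\]
The covariance of $\mathcal H$ is $N\Xi$ evaluated at the $2\times2$ matrix of overlaps, where
\[
\Xi(A)=\xi_a(A_{11})+\eps\xi_{ab}(A_{12})+\eps\xi_{ab}(A_{21})+\eps^2\xi_b(A_{22}),\qquad\xi_{ab}(x)=\sum_ka_kb_kx^k.
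\]
Let $Q=\left(\begin{smallmatrix}1&u\\u&1\end{smallmatrix}\right)$ and $\widetilde\Xi(A)=\Xi(Q^{1/2}AQ^{1/2})$. We write $\mathbb S_+$ for the positive semidefinite $2\times2$ matrices, $\preceq$ for their order, and $\langle A,B\rangle=\tr(AB)$. A path is \emph{increasing} if its increments lie in $\mathbb S_+$.

The next statement is \cite[Proposition 5.1]{Chen}, written out using formulas (1.8)--(1.12) and (1.17) of that paper. We take there $D=2$, $h=0$, $q=0$, $t=\beta^2/2$ and $q'=k/2$. It applies to $\Xi$ because $\Xi(A)=\sum_j z_j^{\mathsf T}A^{\otimes j}z_j$ with $z_j=a_je_1^{\otimes j}+\eps b_je_2^{\otimes j}$.

\begin{theorem}[\cite{Chen}]\label{thm:chen}
Let $\beta>0$, and let $\pi:[0,1)\to\mathbb S_+$ be right-continuous and increasing, with $\pi\preceq I$. Then
\[
\limsup_{N\to\infty}\frac2N\E\log\int e^{\beta\mathcal H}d\mu_u\leq\beta^2\int_0^1\big(\widetilde\Xi(I)-\widetilde\Xi(\pi(x))\big)dx+\sup_k\inf_{\ell\succ0}\Psi(k,\ell).
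\]
The supremum is over square-integrable, right-continuous, increasing paths $k:[0,1)\to\mathbb S_+$, and
\begin{align*}
\Psi(k,\ell)={}&\tr\ell-2-\log\det\ell+\langle\ell^{-1},k(0)\rangle-\int_0^1\langle k,I-\pi\rangle\,dx\\
&+\int_0^1\log\frac{\det\big(\ell+\int_{(0,x]}y\,dk(y)\big)}{\det\ell}\,\frac{dx}{x^2}.
\end{align*}
\end{theorem}

We need this bound at zero temperature and in Crisanti--Sommers form. For even mixtures with nonnegative coefficients, formulas of this form are due to Ko \cite{Ko} and, at zero temperature, to Auffinger and Zhou \cite{AZv}.

\begin{proposition}\label{prop:CS}
Let $\Phi:[0,L]\to\mathbb S_+$ be Lipschitz and increasing, with $\Phi(0)=0$ and $\Phi(L)=Q$. Let $\gamma:[0,L]\to[0,\infty)$ be nondecreasing, let $\Delta\succ0$, and put $D(t)=\Delta+\int_t^L\gamma\,d\Phi$. Then
\begin{equation}\label{eq:CS}
2M_\eps(u)\leq\int_0^L\langle D,d\nabla\Xi(\Phi)\rangle+\int_0^L\langle D^{-1},d\Phi\rangle.
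\end{equation}
\end{proposition}

\begin{proof}
The right side is unchanged if we replace $\Xi$ by $\widetilde\Xi$ and multiply $\Phi$, $\Delta$ and $D$ on both sides by $Q^{-1/2}$. We do so, and from now on $\Phi(L)=I$. For large $\beta$, in particular $\beta>\gamma(L)$, set
\[
\Phi_\beta=(I-\Delta/\beta)^{1/2}\,\Phi\,(I-\Delta/\beta)^{1/2},\qquad D_\beta(t)=\Delta+\int_t^L\gamma\,d\Phi_\beta.
\]
Let $t_x=\inf\{t:\gamma(t)>\beta x\}$, with $\inf\emptyset=L$. We apply Theorem \ref{thm:chen} to $\pi(x)=\Phi_\beta(t_x)$. By Fubini's theorem,
\begin{equation}\label{eq:energy}
\beta^2\int_0^1\big(\widetilde\Xi(I)-\widetilde\Xi(\pi)\big)dx=\beta^2\big(\widetilde\Xi(I)-\widetilde\Xi(I-\Delta/\beta)\big)+\beta\int_0^L\gamma\,d\widetilde\Xi(\Phi_\beta).
\end{equation}

To bound $\Psi$, put $C(x)=\int_x^1(I-\pi)$ and $B(x)=C(x)+x(I-\pi(x))$. Fubini's theorem gives $B(x)=D_\beta(t_x)/\beta$. Take $\ell=C(0)^{-1}=\beta D_\beta(0)^{-1}$. The inequality $\log\det A\leq\langle B,A\rangle-2-\log\det B$, for $A,B\succ0$, yields
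\[
\log\frac{\det\big(\ell+\int_{(0,x]}y\,dk\big)}{\det\ell}\leq\Big\langle B(x),\int_{(0,x]}y\,dk\Big\rangle+F(t_x),
\]
where
\[
F(t)=\langle D_\beta(t),D_\beta(0)^{-1}\rangle-2-\log\frac{\det D_\beta(t)}{\det D_\beta(0)}.
\]
Since $B(x)/x^2=-(C(x)/x)'$, Tonelli's theorem gives
\[
\int_0^1\Big\langle B(x),\int_{(0,x]}y\,dk\Big\rangle\frac{dx}{x^2}=\int_{(0,1)}\langle C,dk\rangle=\int_0^1\langle k,I-\pi\rangle\,dx-\langle\ell^{-1},k(0)\rangle.
\]
Thus all the terms that contain $k$ cancel. Next, $F(0)=0$ and
\[
dF=\gamma\,\langle D_\beta^{-1}-D_\beta(0)^{-1},d\Phi_\beta\rangle\geq0.
\]
As $F(t_x)$ is the integral of $dF$ over $\{\gamma\leq\beta x\}$, another use of Tonelli's theorem gives
\[
\int_0^1F(t_x)\frac{dx}{x^2}\leq\beta\int_0^L\langle D_\beta^{-1},d\Phi_\beta\rangle-\langle\ell,I-\Delta/\beta\rangle.
\]
We have $\langle\ell,\Delta/\beta\rangle\leq2$, and $\log\det\ell\geq0$ for large $\beta$. Hence, for every $k$,
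\begin{equation}\label{eq:entropy}
\Psi(k,\ell)\leq\beta\int_0^L\langle D_\beta^{-1},d\Phi_\beta\rangle.
\end{equation}

The space $\Omega_u$ is homogeneous, and it is covered by $(C\beta)^{2N}$ balls of radius $\sqrt N/\beta$ centered on it. Every such ball therefore has measure at least $(C\beta)^{-2N}$. With the Lipschitz bound, this gives
\[
\frac1N\E\max_{\Omega_u}\mathcal H\leq\frac1{\beta N}\E\log\int e^{\beta\mathcal H}d\mu_u+O\Big(\frac{\log\beta}\beta\Big).
\]
We insert \eqref{eq:energy} and \eqref{eq:entropy} and let $\beta\to\infty$, to obtain
\[
2M_\eps(u)\leq\langle\nabla\widetilde\Xi(I),\Delta\rangle+\int_0^L\gamma\,d\widetilde\Xi(\Phi)+\int_0^L\langle D^{-1},d\Phi\rangle.
\]
Since $dD=-\gamma\,d\Phi$ and $\nabla\widetilde\Xi(0)=0$, an integration by parts turns this into \eqref{eq:CS}.
\end{proof}

\subsection{The choice of the path}\label{sec:path}

Our path starts with increments of rank one, in a direction $(1,c(t))$ given by the next lemma.

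\begin{lemma}\label{lem:ode}
Let $u\in(0,1)$ and $0<\delta\leq\phi_b(1)/2$. There are positive Lipschitz functions $c,\chi$ on $[0,1]$ and a number $\psi>0$ with the following properties. Put
\[
w(t)=\int_0^tc,\qquad v(t)=\int_0^tc^2,\qquad P(t)=\phi_b(v(t))-\psi.
\]
Then $w(1)=u$, $v(1)\leq1$ and $\delta\leq P(1)<\phi_b(1)$. If $v(1)<1$, then $P(1)=\delta$. Finally,
\begin{equation}\label{eq:ode}
\chi'=-\gamma_ac\quad\text{a.e.},\qquad c=\frac\chi{\phi_a}\cdot\frac{\phi_b(v)}P.
\end{equation}
\end{lemma}

\begin{proof}
Extend $\phi_b$ by $\phi_b(0)$ on $(-\infty,0)$. Let $\Gamma$ be the broken line from $(0,\delta)$ to $(1,\delta)$ to $(1,\phi_b(1))$. Given $(v_1,P_1)\in\Gamma$ and $z\in[0,\phi_a(0)]$, set $\psi=\phi_b(v_1)-P_1\geq0$. We solve \eqref{eq:ode}, together with $v'=c^2$ and $P=\phi_b(v)-\psi$, backward from
\[
\chi(1)=z,\qquad v(1)=v_1.
\]
Along a solution $v\leq v_1$, so $P\geq\delta$. In this region $\phi_b(v)/P$ takes values in $[1,\phi_b(0)/\delta]$ and is Lipschitz in $(v,\psi)$, by Lemma \ref{lem:basic}(iii). The function $\gamma_a$ is bounded as well. By Gronwall's inequality, there is a unique solution on $[0,1]$, and it depends continuously on $(v_1,P_1,z)$. It satisfies $\chi\geq z$, and hence $c\geq z/\phi_a(0)$.

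On the rectangle $\Gamma\times[0,\phi_a(0)]$, consider the continuous functions
\[
F_1=\int_0^1c-u,\qquad F_2=\int_0^1c^2-\Big(\int_0^1c\Big)^2+u^2-v_1.
\]
If $z=0$, then $c=0$ and $F_1<0$. If $z=\phi_a(0)$, then $c\geq1$ and $F_1>0$. At the first endpoint of $\Gamma$ we have $v_1=0$, so $F_2>0$. At the last endpoint we have $\psi=0$. There $c=\chi/\phi_a$ is constant, because $\phi_a'=-\gamma_a$, and so $F_2=u^2-1<0$.

By the Poincar\'e--Miranda theorem, $F_1$ and $F_2$ have a common zero. At this zero $\int c=u$ and $\int c^2=v_1$, so $v(0)=0$. Moreover $z>0$, and $(v_1,P_1)$ is not the last endpoint of $\Gamma$. It follows that $c,\chi>0$, that $P_1<\phi_b(1)$, and that $\psi>0$.
\end{proof}

For $t,v\in[0,1]$ and $w^2\leq tv$, let $\omega=\phi_a(t)/\phi_b(v)$ and
\begin{align}
K(t,w,v)&=\omega^2\xi_a''(t)-2\omega\,\xi_{ab}''(w)+\xi_b''(v)\notag\\
&=\sum_kk(k-1)\big[\omega^2a_k^2t^{k-2}-2\omega a_kb_kw^{k-2}+b_k^2v^{k-2}\big].\label{eq:K}
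\end{align}
The $k$th bracket is at least
\begin{equation}\label{eq:bracket}
\Big(\omega|a_k|t^{\frac{k-2}2}-|b_k|v^{\frac{k-2}2}\Big)^2+2\omega|a_kb_k|\Big((tv)^{\frac{k-2}2}-|w|^{k-2}\Big)\geq0.
\end{equation}

\begin{proposition}\label{prop:loss}
With the notation of Lemma \ref{lem:ode},
\[
2V(u)\leq2E_b+\frac{2\delta}{\phi_b(1)^2}-A_1-A_2,
\]
where
\begin{equation}\label{eq:A}
A_1=\int_0^1P\,K(t,w,v)\,dv(t),\qquad A_2=\int_0^1P\,\omega^2g_a''(t)\,dv(t).
\end{equation}
Both $A_1$ and $A_2$ are nonnegative.
\end{proposition}

\begin{proof}
Write $v_1=v(1)$ and $P_1=P(1)$. We apply Proposition \ref{prop:CS} to a path with two stages. The first is
\[
\Phi=\begin{pmatrix}t&w(t)\\w(t)&v(t)\end{pmatrix},\qquad\gamma=\gamma_a(t),\qquad0\leq t<1.
\]
The second, which is absent if $v_1=1$, is
\[
\Phi=\begin{pmatrix}1&u\\u&y\end{pmatrix},\qquad\gamma=\gamma_a(1-)+\frac{\gamma_b(y)}\eps,\qquad v_1\leq y<1.
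\]
We extend both functions to the final time by their left limits, and take
\[
\Delta=\begin{pmatrix}\phi_a(1)&\chi(1)\\\chi(1)&(\phi_b(1)-P_1)/\eps\end{pmatrix},
\]
which is positive definite for small $\eps$.

We expand \eqref{eq:CS} as $\eps\downarrow0$. By \eqref{eq:ode}, in the first stage
\[
D_{11}=\phi_a,\qquad D_{12}=\chi=cP\omega,\qquad D_{22}=\frac\psi\eps+O(1),\qquad c-\frac\chi{\phi_a}=\frac{c\psi}{\phi_b(v)}.
\]
Therefore
\begin{align*}
\langle D,(\nabla\Xi(\Phi))'\rangle&=\xi_a''\phi_a+\eps c^2\big(2P\omega\,\xi_{ab}''(w)+\psi\,\xi_b''(v)\big)+O(\eps^2),\\
\langle D^{-1},\Phi'\rangle&=\frac1{\phi_a}+\frac{(c-\chi/\phi_a)^2}{D_{22}-\chi^2/\phi_a}=\frac1{\phi_a}+\eps\,\frac{c^2\psi}{\phi_b(v)^2}+O(\eps^2).
\end{align*}
The terms of order one integrate to $2E_a$. If the second stage is present, then $P_1=\delta$ and $D_{22}=(\phi_b(y)-\delta)/\eps+O(1)$ there, while $D_{11}$ and $D_{12}$ are constant. Up to $O(\eps^2)$, its two integrands add up to
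\[
\eps\Big(\xi_b''\cdot(\phi_b-\delta)+\frac1{\phi_b-\delta}\Big)\leq\eps\Big(\xi_b''\phi_b+\frac1{\phi_b}+\frac{2\delta}{\phi_b(1)^2}\Big).
\]
On the other hand, \eqref{eq:parisi} gives
\[
2E_b=\int_0^1c^2\Big(\xi_b''(v)\phi_b(v)+\frac1{\phi_b(v)}\Big)dt+\int_{v_1}^1\Big(\xi_b''\phi_b+\frac1{\phi_b}\Big)dy.
\]
Subtracting, we find
\[
2V(u)-2E_b\leq\frac{2\delta}{\phi_b(1)^2}-\int_0^1c^2P\Big(\xi_b''(v)-2\omega\,\xi_{ab}''(w)+\frac1{\phi_b(v)^2}\Big)dt.
\]
By \eqref{eq:g2}, $\phi_b(v)^{-2}=\omega^2(\xi_a''+g_a'')$. So the last integral is $A_1+A_2$.

The Cauchy--Schwarz inequality gives $w^2\leq tv$, and hence $A_1\geq0$. For $A_2$, put
\[
f=P\omega^2c^2=\frac{\chi^2}P,\qquad Y=\omega c^2=\frac{c\chi}P=\frac{\chi^2\phi_b(v)}{\phi_aP^2},\qquad\tilde\gamma=\gamma_b\circ v.
\]
The functions $f$ and $Y$ are positive and Lipschitz, and $\tilde\gamma$ is bounded and nondecreasing. Almost everywhere,
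\[
\frac{\chi'}\chi=-\frac{\gamma_a\,\phi_b(v)}{\phi_aP},\qquad P'=(\phi_b(v))'=-\tilde\gamma c^2=-\frac{\tilde\gamma Y\phi_b(v)}{\phi_a}.
\]
It follows that
\[
f'=\tilde\gamma Y^2-2\gamma_aY,\qquad\frac{Y'}Y=\frac{\tilde\gamma Y-\gamma_a}{\phi_a}\Big(\frac{2\phi_b(v)}P-1\Big).
\]
Thus $f'$ has bounded variation, and as measures on $(0,1)$,
\[
df'=\frac{2Y(\tilde\gamma Y-\gamma_a)^2}{\phi_a}\Big(\frac{2\phi_b(v)}P-1\Big)dt+Y^2\,d\tilde\gamma-2Y\,d\gamma_a.
\]
The first two terms are nonnegative, since $P\leq\phi_b(v)$. The third is carried by $\{g_a=0\}$. Both $g_a$ and $g_a'$ vanish at $0$ and $1$, so two integrations by parts give
\[
A_2=\int_0^1g_a''f\,dt=\int_{(0,1)}g_a\,df'\geq0.\qedhere
\]
\end{proof}

\subsection{The case of equality}\label{sec:equality}

\begin{proposition}\label{prop:rigid}
Assume that $b$ is not quadratic. Let $u_n\in(0,1)$ converge to $u\in(0,1]$, and suppose that $\liminf_nV(u_n)\geq E_b$. Then $u\in U(a,b)$.
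\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:ode} with $u_n$ and some $\delta_n\to0$. By Proposition \ref{prop:loss}, both integrals in \eqref{eq:A} tend to zero.

Parametrize the first stage of the $n$th path by its trace $x=t+v$, and extend it as a constant up to $x=2$. The entries of these paths are $1$-Lipschitz. Along a subsequence, the paths converge uniformly to an increasing path
\[
\Phi(x)=\begin{pmatrix}t(x)&w(x)\\w(x)&v(x)\end{pmatrix},\qquad\Phi(0)=0,\qquad\Phi(2)=\begin{pmatrix}1&u\\u&v_1\end{pmatrix},
\]
and $\psi_n$ converges to some $\psi$. Here $0<u^2\leq v_1\leq1$. Also $\psi\leq\phi_b(v_1)$, with equality if $v_1<1$. The integrands in \eqref{eq:A} are continuous functions of $(t,w,v,\psi)$, and $dv_n\to dv$ weakly. Hence $A_1=A_2=0$ for the limit path, with $P=\phi_b(v)-\psi$.

We first use $A_1=0$. Let $x_*$ be the first point at which $v=v_1$. By Lemma \ref{lem:basic}(ii), $\phi_b$ is strictly decreasing, so $P>0$ on $[0,x_*)$. Thus $K=0$ on the support of $dv$, which contains $x_*$. Choose $k\geq3$ with $b_k\neq0$. The expression \eqref{eq:bracket} vanishes at $x_*$, which forces $a_k\neq0$, $t(x_*)>0$ and $w(x_*)^2=t(x_*)v_1$. After $x_*$ the entry $v$ is constant. So is $w$, because $\Phi$ is increasing, and hence $w(x_*)=u$.

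Put $q=t(x_*)$ and $\theta=u/q$. The matrix $\Phi(x_*)$ has rank one, and $0\preceq\Phi(x)\preceq\Phi(x_*)$ for $x\leq x_*$. Therefore
\[
w=\theta t,\qquad v=\theta^2t\qquad\text{on }[0,x_*],
\]
and in particular $v_1=\theta^2q$. We may now use $t\in[0,q]$ as the variable in \eqref{eq:A}. Formula \eqref{eq:K} becomes
\[
K=\sum_kk(k-1)t^{k-2}\big(\omega a_k-b_k\theta^{k-2}\big)^2,
\]
and this vanishes for all $t\in(0,q)$. Thus $\omega$ is constant, and $b_k\theta^k=\kappa a_k$ for all $k$, with $\kappa=\omega\theta^2>0$. So $\theta$ is a dilation from $a$ to $b$.

On $[0,q]$ we have $\phi_b(\theta^2t)=\phi_a(t)/\omega$ and $\xi_b''(\theta^2t)=\omega^2\xi_a''(t)$. By \eqref{eq:g2}, $g_b''(\theta^2t)=\omega^2g_a''(t)$. Integrating twice from $0$, with Lemma \ref{lem:basic}(i), gives
\begin{equation}\label{eq:gg}
g_b(\theta^2q)=\kappa^2g_a(q).
\end{equation}
If $v_1=1$, the left side is zero. If $v_1<1$, then $P=(\phi_a(t)-\phi_a(q))/\omega$, and we use $A_2=0$:
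\[
0=\kappa\int_0^qg_a''(t)\big(\phi_a(t)-\phi_a(q)\big)dt=\kappa\int_0^qg_a'\gamma_a\,dt=\kappa\,\gamma_a(q-)\,g_a(q).
\]
The last step holds because $g_a(0)=0$ and $\int g_a\,d\gamma_a=0$. Since $a$ is not quadratic, $\gamma_a(q-)>0$, and so $g_a(q)=0$. In both cases the two sides of \eqref{eq:gg} vanish. Thus $q\in T_a$, $\theta^2q\in T_b$ and $u=\theta q\in U(a,b)$.
\end{proof}

\subsection{Construction of the overlaps}\label{sec:construct}

Let $E_a(q)$ be the limit of $N^{-1}\max_{S_N(q)}H_a$. The next lemma says that, at a contact point, \emph{every} near-maximizer on the inner sphere is an ancestor of near-ground states. Its proof is the uniform concentration argument of Subag \cite{S1}.

\begin{lemma}\label{lem:extend}
Let $q\in T_a\cap[0,1)$, $n\geq1$ and $\eta>0$. With overwhelming probability, the following holds for every $m\in S_N(q)$ with $H_a(m)\geq N(E_a(q)-\eta)$. There are vectors $y_1,\dots,y_n$, orthogonal to each other and to $m$, such that $m+y_i\in\cL_a(11\eta)$ for all $i$.
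\end{lemma}

\begin{proof}
We may assume that $n$ is large. For $m\in S_N(q)$, let
\[
W(m)=\max\ \frac1{2nN}\sum_{i=1}^{2n}\big(H_a(m+y_i)-H_a(m)\big),
\]
where the $y_i\in S_N(1-q)$ are orthogonal to each other and to $m$. For fixed $m$ and $y_i$, the $2n$ summands are uncorrelated, with variance at most $N\xi_a(1)$. Hence
\[
\mathbb P\big(|W(m)-\E W(m)|>\eta/2\big)\leq2\exp\Big(-\frac{nN\eta^2}{4\xi_a(1)}\Big).
\]
By rotation invariance, $\E W(m)$ does not depend on $m$. If $q>0$, rotating $m$ to $m'$ shows that $|W(m)-W(m')|\leq2C_0|m-m'|/\sqrt{qN}$ whenever the Lipschitz bound holds. We take a union bound over a net of $S_N(q)$ of size $e^{CN}$, with $C$ independent of $n$. For large $n$, with overwhelming probability, the oscillation of $W$ is at most $2\eta$. For $q=0$ this is trivial.

Next, apply Theorem \ref{thm:HS} with a large number of points $\sigma^i$ and a small tolerance, and let $\bar m$ be their average. The overlap matrix of $\bar m,\sigma^1-\bar m,\dots,\sigma^{2n}-\bar m$ is then as close as we wish to $\operatorname{diag}(q,1-q,\dots,1-q)$. After orthogonalizing and rescaling these vectors, the Lipschitz bound gives $m_0\in S_N(q)$ with
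\[
N^{-1}H_a(m_0)+W(m_0)\geq E_a-\eta.
\]
With overwhelming probability, $H_a\leq N(E_a(q)+\eta)$ on $S_N(q)$ and $H_a\leq N(E_a+\eta)$ on $S_N$. It follows that $W\geq E_a-E_a(q)-4\eta$ on all of $S_N(q)$. For $m$ as in the statement and optimal $y_i$, the $2n$ numbers $H_a(m+y_i)/N$ have average at least $E_a-5\eta$, and none exceeds $E_a+\eta$. At least $n$ of them are therefore at least $E_a-11\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first exclude the overlaps far from $U(a,b)$. By compactness, it suffices to prove the following for each $u\in[-1,1]\setminus U(a,b)$. There are $\eta>0$ and a neighborhood $O$ of $u$ such that, with overwhelming probability, no pair in $\cL_a(\eta)\times\cL_b(\eta)$ has its overlap in $O$. Replacing $\tau$ by $-\tau$ and $b_k$ by $(-1)^kb_k$, we may assume that $u>0$.

Suppose that both mixtures are quadratic, so that $T_a=T_b=[0,1]$. If $a_2b_2>0$, then $U(a,b)=[-1,1]$ and there is nothing to prove. If $a_2b_2<0$, the points of $\cL_a(\eta)$ and of $\cL_b(\eta)$ lie within $O(\sqrt{\eta N})$ of the spectral subspaces of $X_2$ of opposite signs, and these are orthogonal.

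Since $U(a,b)=U(b,a)$, we may now assume that $b$ is not quadratic. By Proposition \ref{prop:rigid}, there is $\alpha>0$ such that $V(u')<E_b-3\alpha$ for all $u'\in(0,1)$ close to $u$. Let $C_0$ be the Lipschitz constant for $b$. Choose such a $u'$ and a neighborhood $O$ so that any pair with overlap in $O$ can be brought into $\Omega_{u'}$ by moving $\tau$ alone, by at most $\alpha\sqrt N/C_0$. Then choose $\eps>0$ with
\[
M_\eps(u')\leq E_a+\eps(E_b-3\alpha).
\]
When the Lipschitz bound holds, a pair in $\cL_a(\eta)\times\cL_b(\eta)$ with overlap in $O$ gives
\[
N^{-1}\max_{\Omega_{u'}}\mathcal H\geq E_a+\eps(E_b-\alpha)-(1+\eps)\eta.
\]
For small $\eta$, the right side exceeds $M_\eps(u')+\eps\alpha$. By the Borell--TIS inequality, this event has exponentially small probability.

For the converse, fix $\eta>0$. It suffices to approximate each point of a finite net of $U(a,b)$. Let $u=\theta q\neq0$ be as in the definition of $U(a,b)$, and let $m$ maximize $H_a$ on $S_N(q)$. Since $\theta$ is a dilation, $\theta m$ maximizes $H_b$ on $S_N(\theta^2q)$. Lemma \ref{lem:extend} gives $\tau=\theta m+y\in\cL_b(\eta)$ with $y\perp m$. It also gives $\sigma^i=m+y_i\in\cL_a(\eta)$ for $i\leq n$, with the $y_i$ orthogonal to each other and to $m$. If $\theta^2q=1$ we take $y=0$, and if $q=1$ we take $y_i=0$. Then
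\[
R(\sigma^i,\tau)=\theta q+R(y_i,y),
\]
and Bessel's inequality gives an $i$ with $|R(y_i,y)|\leq n^{-1/2}$. Since $n$ is arbitrary, this approximates $u$. For $u=0$, the same argument applies with $m=0$, because $0\in T_a\cap T_b$.
\end{proof}

\section{The spherical $p+s$ model}\label{sec:ps}

In this section we index the model by $r=r_\lambda$, and we let $\xi(x)=x^p+x^s$.

\subsection{The contact sets}

Call a function $\phi:[0,r]\to(0,\infty)$ \emph{optimal} if it is continuous, concave and nonincreasing, and if
\[
g(x)=\int_0^x(x-y)\big(\phi(y)^{-2}-\xi''(y)\big)dy
\]
has the following properties: $g\geq0$, $g(r)=g'(r)=0$, and $\phi$ is affine on every interval on which $g>0$. By Theorem \ref{thm:criterion} and Lemma \ref{lem:basic}(i), this holds exactly when $x\mapsto\phi(rx)/r$ is the minimizer in \eqref{eq:parisi} for the covariance $\xi(r\,\cdot)$. So there is a unique optimal function $\phi^r$. By \eqref{eq:radius}, the zero set of the corresponding function $g^r$ is $\Sigma(r)$.

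The restriction of $\phi^r$ to $[0,y]$ is optimal whenever $0<y\in\Sigma(r)$. Hence
\begin{equation}\label{eq:restrict}
\phi^y=\phi^r|_{[0,y]}\quad\text{and}\quad\Sigma(y)=\Sigma(r)\cap[0,y]\qquad\text{for }0<y\in\Sigma(r).
\end{equation}

A \emph{gap} of $\Sigma(r)$ is a component of $(0,r)\setminus\Sigma(r)$. As in \cite{JT}, we control the gaps through the convexity of $h=(\xi'')^{-1/2}$. The sign of $h''$ is that of $3(\xi''')^2-2\xi''\xi''''$. This is $x^{2p-6}$ times a quadratic polynomial in $x^{s-p}$ with leading coefficient $s^3(s-1)^2(s-2)>0$. So $h''$ has finitely many zeros, and
\[
J=\{x>0:h''(x)<0\}
\]
is a bounded open interval, possibly empty. Note also that $(g^r)''$ has the sign of $h-\phi^r$. In particular $h\geq\phi^r$ on $\Sigma(r)$, where $h(0)=+\infty$ if $p>2$.

\begin{lemma}\label{lem:gaps}
The following hold.
\begin{enumerate}
\item[(i)] If $\Sigma(r)\supset[x,y]$ with $x<y$, then $[x,y]\subset\overline J$ and $[x,j]\subset\Sigma(j)$, where $j=\sup J$.
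\item[(ii)] $\Sigma(r)$ is the union of $\{0,r\}$ and a set that is empty, a point or a closed interval.
\item[(iii)] For each $y>0$, there is at most one $r>y$ such that $(y,r)$ is a gap of $\Sigma(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $[x,y]$ the function $h=\phi^r$ is concave, so $[x,y]\subset\overline J$. Define $\phi=\phi^r$ on $[0,y]$ and $\phi=h$ on $[x,j]$. This function is positive and nonincreasing. It is concave because it is concave on two intervals whose interiors overlap. Its function $g$ equals $g^r$ on $[0,y]$ and vanishes on $[x,j]$. So $\phi$ is optimal on $[0,j]$, which proves (i).

(ii) In each gap, $(g^r)''$ is negative somewhere, and it is nonnegative at the endpoints. So $h-\phi^r$ has a negative minimum at an interior point of the gap. We fix one such point in each gap and call it \emph{marked}. Since $\phi^r$ is affine on the gap, a marked point is not in $J$.

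Between two marked points there is a point of $J$. Indeed, otherwise $h-\phi^r$ would be convex between them, and hence negative. This is impossible because they are separated by a point of $\Sigma(r)$.

Now let $(y,y')$ be a gap with marked point $x$. If $y>0$, then $[0,y]$ either lies in $\Sigma(r)$ or contains a gap. By (i) or by the previous paragraph, $J$ meets $(0,x)$. In the same way, if $y'<r$, then $J$ meets $(x,\infty)$. As $J$ is an interval that omits $x$, these cannot both happen. So every gap has $0$ or $r$ as an endpoint, which proves (ii). We have also shown that $h$ is convex on $[x,\infty)$ when $y>0$.

(iii) Suppose that $0<y<r<r'$, that $(y,r)$ is a gap of $\Sigma(r)$, and that $(y,r')$ is a gap of $\Sigma(r')$. By \eqref{eq:restrict}, $\phi^r$ and $\phi^{r'}$ agree on $[0,y]$, and both are affine to the right of $y$. Since $g^{r'}(r)>0=g^r(r)$, the function $\phi^{r'}$ decreases strictly faster. Extend $\phi^r$ affinely to $[0,r']$, where it stays above $\phi^{r'}$, and extend $g^r$ accordingly. Then
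\[
g^r(r')<g^{r'}(r')=0.
\]
Let $x$ be the marked point of $(y,r)$. The function $h-\phi^r$ is convex on $[x,r']$, negative at $x$ and nonnegative at $r$. It is therefore nonnegative on $[r,r']$, and $g^r$ is convex there. Since $g^r$ and its derivative vanish at $r$, we get $g^r(r')\geq0$, a contradiction.
\end{proof}

On an interval contained in $\Sigma(r)$, the function $\phi^r=h$ is strictly concave. Thus $\lambda$ has a continuous part exactly when $\Sigma(r_\lambda)$ is infinite, and $\lambda\in\Lambda$ exactly when $r_\lambda$ is not isolated in $\Sigma(r_\lambda)$. If $\Sigma(r_\lambda)$ is finite, it has at most three points, and $\lambda$ is 1-RSB or 2-RSB.

\subsection{The linked pairs}

\begin{proof}[Proof of Theorem \ref{thm:classes}]
By \eqref{eq:Ups}, $r$ and $r'$ are linked exactly when $\Sigma(r)$ and $\Sigma(r')$ share a positive point. This relation is reflexive and symmetric. Suppose that $x\in\Sigma(r)\cap\Sigma(r')$ and $y\in\Sigma(r')\cap\Sigma(r'')$, with $0<x\leq y$. By \eqref{eq:restrict}, $x\in\Sigma(y)\subset\Sigma(r'')$. The case $y\leq x$ is symmetric, so the relation is transitive.

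(i) If $r$ is not 1-RSB, then $\Sigma(r)$ contains some $y\in(0,r)$, and $r$ is linked to $y$. Conversely, suppose that every $\phi^r$ is affine and that two distinct values are linked. If $r$ is the larger one, then $\Sigma(r)=\{0,y,r\}$ with $0<y<r$. Let $r'$ maximize $g^r$ on $[y,r]$, and put $f=g^{r'}-g^r$ on $[0,r']$. Then
\[
f(0)=f'(0)=f'(r')=0,\qquad f(r')<0.
\]
The affine functions $\phi^{r'}$ and $\phi^r$ are thus distinct, so $f''=(\phi^{r'})^{-2}-(\phi^r)^{-2}$ has at most one zero. By Rolle's theorem, $f'$ has no zero in $(0,r')$. So $f$ is strictly decreasing, and $g^{r'}(y)=f(y)<0$. This is a contradiction.

(ii) Here $\Sigma(r)=\{0,qr,r\}$, and $r_{\lambda^\dagger}=qr$. By \eqref{eq:restrict}, $\Sigma(qr)=\{0,qr\}$. So $\lambda^\dagger$ is 1-RSB, and \eqref{eq:Ups} gives the overlaps $0$ and $\sqrt q$.

(iii) Consider the members $r$ of a class for which $\Sigma(r)$ is finite. By \eqref{eq:restrict}, their sets $\Sigma(r)$ all have the same smallest positive point $y$. For each such $r$, either $r=y$ or $(y,r)$ is a gap. Lemma \ref{lem:gaps}(iii) leaves at most two possibilities.

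(iv) By Lemma \ref{lem:gaps}(i), every value with a continuous part is linked to $j$.
\end{proof}

\subsection{Continuous paths and low temperature}

\begin{proof}[Proof of Theorem \ref{thm:follow}]
Suppose that $\Lambda\neq\emptyset$. By Lemma \ref{lem:gaps}(i) and (ii), $\Sigma(j)=\{0\}\cup[x_*,j]$ for some $x_*<j$. If $\lambda\in\Lambda$, then Lemma \ref{lem:gaps}(i) gives $r_\lambda\in(x_*,j]$. The converse follows from \eqref{eq:restrict}. Thus $\Lambda=\{\lambda:x_*<r_\lambda\leq j\}$ is an interval.

(i) Take a partition $r_{\lambda_1}=t_0<\dots<t_k=r_{\lambda_0}$ with small mesh. All its points lie in $[x_*,j]$, so $t_i\in\Sigma(t_{i+1})$. Let $m_0$ maximize $H$ on $S_N(t_0)$. We apply Lemma \ref{lem:extend} successively to the Hamiltonians $H(\sqrt{t_{i+1}}\,\cdot)$, with $q=t_i/t_{i+1}$. Given $\alpha>0$, and starting from a small enough tolerance, we obtain with overwhelming probability points
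\[
m_{i+1}=m_i+y_i\in S_N(t_{i+1}),\qquad y_i\perp m_i,
\]
each within $\alpha N$ of the maximum of $H$ on its sphere. At each step we can choose among any fixed number of orthogonal increments. By Bessel's inequality, we may therefore arrange that $|R(y_i,m_l)|\leq\alpha/k$ for all $l\leq i$. Then
\[
|R(m_l,m_i)-t_l|\leq\alpha\qquad\text{for }l\leq i.
\]
For $t\in[t_i,t_{i+1}]$, define
\[
m(t)=m_i+\sqrt{\frac{t-t_i}{t_{i+1}-t_i}}\;y_i\in S_N(t),\qquad\sigma_\lambda=\frac{m(r_\lambda)}{\sqrt{r_\lambda}}.
\]
This path is continuous, and $|m(t)-m_i|^2\leq(t_{i+1}-t_i)N$. If the mesh and $\alpha$ are small, the Lipschitz bound and \eqref{eq:radius} give $\sigma_\lambda\in\cL_\lambda(\eta)$ for all $\lambda\in[\lambda_0,\lambda_1]$. Moreover $|R(\sigma_\lambda,\sigma_{\lambda'})-\sqrt{r_{\lambda'}/r_\lambda}|\leq\eta$ for $\lambda\leq\lambda'$, which is \eqref{eq:OU}.

(ii) There is some $\lambda\in[\lambda_0,\lambda_1)\setminus\Lambda$. Let $q_*=\max(T_\lambda\setminus\{1\})<1$, and fix $u\in(q_*,1)$. By Theorem \ref{thm:main} and \eqref{eq:Ups}, there is $\eta_1>0$ such that, with overwhelming probability, no two points of $\cL_\lambda(\eta_1)$ have overlap $u$.

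Choose $\lambda'\in(\lambda,\lambda_1]$ so close to $\lambda$ that $q_*\sqrt{r_\lambda/r_{\lambda'}}<u$ and that, with overwhelming probability,
\[
\cL_\mu(\eta_1/2)\subset\cL_\lambda(\eta_1)\qquad\text{for all }\mu\in[\lambda,\lambda'].
\]
This is possible because $X_p$ and $X_s$ are $O(N)$ on $S_N$. Since $r_{\lambda'}<r_\lambda$, formula \eqref{eq:Ups} gives $\max U(\lambda,\lambda')\leq q_*\sqrt{r_\lambda/r_{\lambda'}}<u$. By Theorem \ref{thm:main}, there is $\eta\leq\eta_1/2$ such that, with overwhelming probability, all overlaps between $\cL_\lambda(\eta)$ and $\cL_{\lambda'}(\eta)$ are less than $u$.

On these events, suppose that $\mu\mapsto\sigma_\mu\in\cL_\mu(\eta)$ is continuous. Then $R(\sigma_\lambda,\sigma_\mu)$ equals $1$ at $\mu=\lambda$ and is less than $u$ at $\mu=\lambda'$. It equals $u$ at some $\mu$ in between. Both $\sigma_\lambda$ and $\sigma_\mu$ lie in $\cL_\lambda(\eta_1)$, a contradiction.
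\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:low}]
Let $\eta=\eta_0$ be given by Theorem \ref{thm:main}. By the Lipschitz bound, with overwhelming probability $\cL_a(\eta/2)$ contains a spherical cap of normalized measure at least $e^{-CN}$, with $C$ independent of $\beta$. On this event,
\[
G_{a,\beta}\big(S_N\setminus\cL_a(\eta)\big)\leq e^{(C-\beta\eta/2)N}.
\]
The same bound holds for $b$ and $\beta'$, after enlarging $C$. For $\beta_0>2C/\eta$, the claim follows from Theorem \ref{thm:main}.
\end{proof}

\end{document}
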